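# Sample Complexity of Learning with Missing Features: Debiasing via Quantum Query Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Training examples often have missing entries, although the predictor is meant for complete inputs. If each of $d$ features is recorded independently with probability $p$, discarding the incomplete examples multiplies the sample size by $p^{-d}$. Better guarantees are known for special models, such as least squares and well-specified logistic regression. We determine the worst-case price for Lipschitz losses, with no model for the bounded data.

For linear predictors of norm at most $\Lambda$ and excess risk $\varepsilon$, the price is a factor $p^{-\Theta(\Lambda/\varepsilon)}$. In the high-dimensional Euclidean case with convex losses, we obtain the minimax rate up to universal constants for every sample size and every $p$. The same factor suffices for tanh and sigmoid networks of path norm $\Lambda$, whatever their depth and width. For ReLU networks, the exponent grows by at most a doubly logarithmic factor per layer.

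The learner is classical. It rests on two facts: a network can be evaluated with few quantum queries, and the mean output of a quantum query algorithm can be estimated without bias from one incomplete example.

## 1 Introduction

Incomplete records are routine in surveys, medical studies and sensor logs. In the simplest model, entries are missing completely at random: the set of recorded features is independent of the example. From such data, we would like to learn a predictor that is nearly as good on complete inputs as the best one in a given class. This paper asks how many more examples that takes.

For linear least squares, the risk depends only on pairs of features, and each pair is recorded often. The absolute and hinge losses depend on all features jointly, and so does a neural network. In high dimension, no example is likely to be complete. Filling in the blanks introduces a bias that does not vanish with more data. For a deep network, one might also expect the difficulty to compound from layer to layer.

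We show that the relevant quantity is the number of *quantum* queries needed to evaluate the predictor. The argument uses only the linear algebra of such algorithms. Each query costs a factor $p^{-2}$ in variance, and for sigmoid-like activations the number of queries is controlled by the path norm alone.

**Problem statement and approach.** Fix $r\in[2,\infty]$ with dual exponent $r^*$, and let $\mathcal X$ be the unit ball of $\ell_r^d$. Examples $(x,y)$ with $x\in\mathcal X$ come from an arbitrary unknown distribution. The loss $\ell(t,y)$ is 1-Lipschitz in $t$, and the risk is
$$R(f)=\mathbb E\big[\ell(f(x),y)-\ell(0,y)\big].$$
The second term only keeps the risk finite. The excess risk of $\hat f$ over a class $\mathcal F$ is $R(\hat f)-\inf_{f\in\mathcal F}R(f)$.

The learner receives $n$ independent copies of $(S,x_S,y)$. The mask $S\subseteq[d]$ is independent of $(x,y)$ and has a known law satisfying
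$$\mathbb P\big(i\in S\mid S\setminus\{i\}\big)\ \ge\ p>0\qquad\text{for all }i\in[d].\tag{1}$$
The main example is *Bernoulli masking*, in which the features are recorded independently with probability $p$.

A *network* is a finite sequence of units
$$u(x)=\sigma\Big(b+\langle w,x\rangle+\sum_j a_ju_j(x)\Big),$$
where the $u_j$ are earlier units and the last unit is the output. Its *path norm* is defined recursively by
$$\Lambda(u)=\|w\|_{r^*}+\sum_j|a_j|\,\Lambda(u_j).$$
For $r=\infty$ this is the usual $\ell_1$ path norm [23].

Each activation $\sigma$ is either the ReLU or *regular*, meaning that $\sigma'(t)=\int e^{i\omega t}d\tau(\omega)$ for a measure $\tau$ of total variation at most one. The identity, tanh, the logistic sigmoid, arctan and sine are regular, since each derivative is a characteristic function times a constant in $(0,1]$. The *ReLU depth* $L$ is the largest number of ReLU units on a directed path. All activations are 1-Lipschitz, so $u$ is $\Lambda(u)$-Lipschitz with respect to $\|\cdot\|_r$.

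We replace $f(x)$ by the random output $\hat t$ of a quantum query algorithm with $\mathbb E|\hat t-f(x)|\le\varepsilon$. This changes the expected loss by at most $\varepsilon$. We then estimate $\mathbb E\,\ell(\hat t,y)$ without bias from $(S,x_S,y)$. Throughout, $C$ and $c$ denote positive universal constants.

**Related work.** For least squares, missing features can be handled by debiasing second moments or gradients [22, 25]. For Boolean attributes, statistical queries that read few attributes can be debiased as well [10]. The closest recent result is by Ray Choudhury, Verchand, Samworth and Pananjady [24]. They estimate the parameter of a well-specified logistic model with an unknown covariate distribution, and give a lower bound that matches up to constants in the exponent. These results do not cover arbitrary Lipschitz losses or deep networks. A different line of work predicts from inputs that are also incomplete at test time [5, 15].

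A neighboring model lets the learner choose a few features of each example. There, Cesa-Bianchi, Shalev-Shwartz and Shamir [9] left open the case of losses other than the squared loss, noting that their method for analytic losses is exponential in $d$. Hazan and Koren [14] treated support-vector regression with a budget that holds in expectation, and raised the case of randomly missing features. Bullins, Hazan and Koren [8] showed that a hard budget limits the attainable precision.

Several of our tools are borrowed. Replacing a nonsmooth functional by a surrogate that has an unbiased estimator is a standard plan [21]. Under Bernoulli sampling, it has been carried out for traces of matrix powers [18] using Horvitz–Thompson weights [16]. Quantum query algorithms yield polynomial approximations [6] of a special product form [4], and have been used to prove Jackson's theorem [11]. Quantum algorithms for nested expectations appear in [7]. We use the adversary bound of [17], its tightness [20], and commutator estimates from the theory of operator Lipschitz functions [1, 2]. Earlier polynomial methods for deep networks substitute a polynomial or a power series for each activation [13, 26], so that degrees multiply across layers.

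**Contributions.** We show that the mean output of any $Q$-query quantum algorithm with outputs in $[-1,1]$ has an unbiased estimator, from one incomplete example, with second moment at most $p^{-2Q}$ (Section 2). We then show that a network with regular activations can be evaluated to accuracy $\varepsilon$ with $O(\Lambda/\varepsilon)$ queries, at any depth (Sections 3 and 4).

Together these give a learner whose overhead is $p^{-O(\Lambda/\varepsilon)}$. A lower bound shows that this exponent is necessary already for linear predictors, even if the learner may output any function (Section 5).

## 2 Unbiased estimator of the mean output of a query algorithm

We first put query algorithms in a form suited to debiasing.

**Definition 1.** Let $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_d$ be a finite-dimensional complex Hilbert space. A *query* is a block-diagonal unitary $O(x)=O_1(x_1)\oplus\dots\oplus O_d(x_d)$. A *$Q$-query algorithm* consists of a unit vector $e$, a product
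$$W(x)=U_Q\,O^{(Q)}(x)\cdots U_1\,O^{(1)}(x)$$
of $Q$ queries and fixed unitaries, and orthogonal projections $\Pi_t$ that sum to the identity, indexed by finitely many reals $t$. Its output on $x$ is the random variable $\hat t$ with $\mathbb P(\hat t=t)=\|\Pi_tW(x)e\|^2$.

This includes the standard quantum query model, with inverse and controlled queries. Intermediate measurements and classical control can be deferred to the end at no cost in queries.

Call a function $\psi:\mathcal X\to\mathcal H$ *$v$-estimable* if there is a statistic $g(S,x_S)$ such that, for every $x$,
$$\mathbb E_S\,g=\psi(x),\qquad \mathbb E_S\|g\|^2\le v(x).$$
Applying a fixed linear map $V$ multiplies $v$ by $\|V\|^2$. The main step is to apply a query.

**Lemma 1.** *If $\psi$ is $v$-estimable and $O$ is a query, then $x\mapsto O(x)\psi(x)$ is $(v/p)$-estimable.*

To see this, let $g_i$ and $\psi_i$ be the components of $g$ and $\psi$ in $\mathcal H_i$. Write $T=S\setminus\{i\}$, and let $p_i(T)$ be the conditional probability in (1). In block $i$, we first average out whether feature $i$ was recorded, and then reweight:
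$$\bar g_i=p_i(T)\,g_i\big(T\cup\{i\},x_{T\cup\{i\}}\big)+\big(1-p_i(T)\big)\,g_i(T,x_T),$$
$$g_i'=\frac{\mathbb I(i\in S)}{p_i(T)}\,O_i(x_i)\,\bar g_i .$$
If $i\in S$, everything in these formulas is observed. Otherwise $g_i'=0$. So $g'=(g_1',\dots,g_d')$ is a statistic.

For fixed $x$, the vector $\bar g_i=\mathbb E[g_i\mid T]$ depends only on $T$. Hence
$$\mathbb E[g_i'\mid T]=O_i(x_i)\bar g_i,\qquad \mathbb E\big[\|g_i'\|^2\mid T\big]=\frac{\|\bar g_i\|^2}{p_i(T)}\le\frac1p\,\mathbb E\big[\|g_i\|^2\mid T\big].$$
Taking expectations gives $\mathbb Eg_i'=O_i(x_i)\psi_i(x)$. Summing the second bound over the orthogonal blocks gives $\mathbb E\|g'\|^2\le v(x)/p$, which proves the lemma.

**Proposition 2.** *Let $\hat t$ be the output of a $Q$-query algorithm on $x$. Let $\phi$ be a real function with $|\phi|\le B$ on the possible outputs, and put $h(x)=\mathbb E\,\phi(\hat t)$. There are statistics $g\in\mathbb R$ and $G\in\mathbb R^d$, linear in $\phi$, such that for every $x$,*
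$$\mathbb E_S\,g=h(x),\qquad \mathbb E_S\,g^2\le B^2p^{-2Q},$$
$$\mathbb E_S\,G=h(x)\,x,\qquad \mathbb E_S\|G\|_2^2\le B^2p^{-2Q-1}\|x\|_2^2 .$$

Indeed, $h(x)=\langle e,W(x)^*VW(x)e\rangle$, where $V=\sum_t\phi(t)\Pi_t$ has norm at most $B$. The adjoint of a query is a query, so this product contains $2Q$ queries. To obtain $g$, start from the constant $e$, which is 1-estimable. Apply the factors one at a time using Lemma 1, and take the real part of the inner product with $e$. To obtain $G_j$, start instead from $x_je$, which is $(x_j^2/p)$-estimable by $x_je\,\mathbb I(j\in S)/\mathbb P(j\in S)$.

The factor $p^{-2Q}$ is exact. For even $d$, the parity $\chi$ of $x\in\{\pm1\}^d$ can be computed with $d/2$ queries [6]. For uniform $x$ and Bernoulli masking, every unbiased $g$ satisfies
$$1=\mathbb E[g\chi]=\mathbb E\big[g\chi\,\mathbb I(S=[d])\big]\le\big(p^d\,\mathbb Eg^2\big)^{1/2}.$$

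## 3 An adversary bound for networks

To count queries, we use a seminorm that behaves well under both operations of a network: linear combination and scalar activation. Below, $\circ$ between matrices is the entrywise product, and matrix norms are spectral norms.

**Definition 3.** For a finite set $D\subseteq\mathcal X$, let $\Delta_i$ and $\nabla f$ be the $D\times D$ matrices with entries $\mathbb I(x_i\ne x_i')$ and $f(x)-f(x')$. A real symmetric $D\times D$ matrix $\Gamma$ is *feasible* if $\|\Gamma\circ\Delta_i\|\le1$ for all $i$. Define
$$\|f\|_{\rm adv}=\sup_D\ \sup_{\Gamma\text{ feasible}}\ \|\Gamma\circ\nabla f\|.$$

This is a seminorm, and it vanishes on constants.

### 3.1 Regular units

Say that $\sigma$ has *cost at most $\kappa$* on an interval $I$ if there are a positive measure $\mu$ and complex functions $A_\omega,B_\omega$ on $I$ such that, for all $s,t\in I$,
$$\sigma(s)-\sigma(t)=(s-t)\int A_\omega(s)B_\omega(t)\,d\mu(\omega),\qquad \int\|A_\omega\|_\infty\|B_\omega\|_\infty\,d\mu(\omega)\le\kappa .$$

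**Lemma 2.** *The following hold.*

1. *$\|\langle w,\cdot\rangle\|_{\rm adv}\le2\|w\|_{r^*}$.*
2. *If $\sigma$ has cost at most $\kappa$ on an interval containing $f(\mathcal X)$, then $\|\sigma(f)\|_{\rm adv}\le\kappa\|f\|_{\rm adv}$.*
3. *A regular activation has cost at most one on $\mathbb R$.*

The proof is in Appendix A.1. Because the cost in the last part is one, nothing accumulates with depth.

### 3.2 ReLU units

We smooth the ReLU to $\sigma_\theta(t)=\frac12\big(t+\sqrt{t^2+\theta^2}\big)$. This function is 1-Lipschitz and lies within $\theta/2$ of the ReLU.

**Lemma 3.** *For $\theta>0$ and $0<\eta\le1$, the function $\sigma_\theta$ has cost at most $2\log\log(16/\eta)$ on $[-2\theta/\eta,\,2\theta/\eta]$.*

The double logarithm is the one that Aleksandrov and Peller [1] found for the operator absolute value. Appendix A.2 gives a direct proof.

For $0<\varepsilon\le\Lambda$, put
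$$\gamma=\begin{cases}1,&L=0,\\ \big(2\log\log(16L\Lambda/\varepsilon)\big)^L,&L\ge1.\end{cases}\tag{2}$$

**Proposition 4.** *Let $f$ be a network of path norm at most $\Lambda$ and ReLU depth at most $L$. There is a $\Lambda$-Lipschitz function $\tilde f$ on $\mathcal X$ with $\|f-\tilde f\|_\infty\le\varepsilon/2$ and $\|\tilde f\|_{\rm adv}\le2\gamma\Lambda$.*

The proof is in Appendix A.3.

## 4 Approximation with few queries

The seminorm is turned into an algorithm by the following theorem of Lee, Mittal, Reichardt, Špalek and Szegedy.

**Theorem 5** ([20]). *Let $\Sigma$ be a finite alphabet, $D\subseteq\Sigma^d$ and $P:D\to\{0,1\}$. Let $\mathrm{Adv}^\pm(P)$ be the maximum of $\|\Gamma\|$ over real symmetric $D\times D$ matrices such that $\|\Gamma\circ\Delta_i\|\le1$ for all $i$, and $\Gamma_{xx'}=0$ whenever $P(x)=P(x')$. Some quantum algorithm with at most $C\,\mathrm{Adv}^\pm(P)$ queries outputs $P(x)$ with probability at least $2/3$ for every $x\in D$. The constant $C$ does not depend on $\Sigma$, $d$ or $P$.*

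Distinguishing $\tilde f(x)\le a$ from $\tilde f(x)\ge b$ has adversary bound at most $\|\tilde f\|_{\rm adv}/(b-a)$. We use such tests in an interval search. Coarse tests are cheap and can be repeated more often, as in robust phase estimation [19], so no logarithmic factor is lost.

**Proposition 6.** *Let $f:\mathcal X\to[-B,B]$ be a network of path norm at most $\Lambda$ and ReLU depth at most $L$, and let $0<\varepsilon\le\Lambda$. There is an algorithm with at most $C\gamma\Lambda/\varepsilon$ queries whose output lies in $[-B,B]$ and satisfies $\mathbb E|\hat t-f(x)|\le\varepsilon$ for every $x\in\mathcal X$.*

The proof is in Appendix A.4.

## 5 Main results

We begin with the special case of linear predictors, where the guarantee does not depend on the dimension.

**Theorem 7.** *Let $r=2$, let $\ell$ be convex and 1-Lipschitz in its first argument, and let $\mathcal F=\{\langle w,\cdot\rangle:\|w\|_2\le\Lambda\}$. Under (1), for every $0<\varepsilon\le\Lambda$, some learner outputs $\hat f\in\mathcal F$ with*
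$$\mathbb E\,R(\hat f)-\inf_{\mathcal F}R\ \le\ 2\varepsilon+\Lambda\sqrt{\frac{p^{-C\Lambda/\varepsilon}}{n}}\ .$$

The first term is the bias of the surrogate loss, and the second comes from the variance of its estimator. More queries reduce the first and increase the second.

For networks, convexity is not needed. Let $N$ be the size of the smallest subset of $\mathcal F$ that is an $\varepsilon$-net of $\mathcal F$ in the supremum norm.

**Theorem 8.** *Let $\ell$ be 1-Lipschitz in its first argument. Let $\mathcal F$ be a class of networks with values in $[-B,B]$, path norm at most $\Lambda$ and ReLU depth at most $L$. Let $0<\varepsilon\le\min\{B,\Lambda\}$ and $\delta\in(0,1)$, and let $\gamma$ be as in (2). Under (1), if*
$$n\ \ge\ C\,\frac{B^2\log(2N/\delta)}{\varepsilon^2}\cdot p^{-C\gamma\Lambda/\varepsilon},$$
*then some learner outputs $\hat f\in\mathcal F$ with excess risk at most $5\varepsilon$, with probability at least $1-\delta$.*

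The first factor is the usual covering bound for complete data. The second is the price of the missing features. With regular activations $\gamma=1$, so this price does not depend on depth, width or dimension. Taking $\delta=\varepsilon/(2B)$ gives expected excess risk at most $6\varepsilon$.

The exponent $\Lambda/\varepsilon$ is optimal.

**Theorem 9.** *Consider Bernoulli masking and the loss $\ell(t,y)=|t-y|$. Let $0<\varepsilon\le c\Lambda$ and $d\ge(\Lambda/\varepsilon)^{r^*}$, and suppose that*
$$n\ \le\ c\,(\Lambda/\varepsilon)^{r^*}\,p^{-c\Lambda/\varepsilon}.$$
*For every learner, which may output an arbitrary function $\hat f$, there is a distribution on $\mathcal X\times[-\Lambda,\Lambda]$ with a Bayes predictor $f^*=\langle w,\cdot\rangle$, $\|w\|_{r^*}\le\Lambda$, such that $\mathbb E\,R(\hat f)-R(f^*)>\varepsilon$.*

The lower bound applies to every class whose uniform closure contains these linear predictors. This includes tanh and ReLU networks of path norm $\Lambda$ and any given depth, because $a^{-1}\tanh(at)\to t$ as $a\to0$, and $\mathrm{ReLU}(t+\Lambda)-\Lambda=t$ for $|t|\le\Lambda$. Some condition on $d$ is necessary, since keeping only the complete examples costs $p^{-d}$.

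In the Euclidean linear case, the two bounds determine the rate completely.

**Corollary 10.** *Let $\mathcal E(n,p)$ be the minimax expected excess risk in the setting of Theorem 7 under Bernoulli masking, maximized over the dimension and over convex 1-Lipschitz losses. For all $n\ge1$ and $p\in(0,1)$, up to universal constants,*
$$\mathcal E(n,p)\ \asymp\ \Lambda\,\min\left\{1,\ \frac{\log(1/p)}{\log\big(1+\sqrt n\,\log(1/p)\big)}\right\}.$$

If the missing fraction $1-p$ is $O(n^{-1/2})$, this is the complete-data rate $\Lambda/\sqrt n$. For any fixed $p<1$ and large $n$, it is $\Lambda\log(1/p)/\log n$.

Theorem 8 gives the same rate, as $n\to\infty$, for every fixed class of networks with regular activations whose entropy $\log N$ is polynomial in $1/\varepsilon$. At a fixed ReLU depth $L$, it loses a factor $O\big((\log\log\log n)^L\big)$.

## 6 Conclusion

Over Lipschitz losses, randomly missing features multiply the sample complexity of linear prediction by $p^{-\Theta(\Lambda/\varepsilon)}$. The same exponent is necessary and sufficient for tanh networks of any depth. The upper bound comes from debiasing a quantum query algorithm one query at a time. Three questions remain.

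**Computation.** Our results concern sample size. We give no polynomial-time implementation of the estimators.

**ReLU depth.** For ReLU networks, the exponents in the upper and lower bounds differ by the factor $\gamma$. We do not know whether any dependence on the ReLU depth is necessary.

**Other losses and masks.** The lower bound uses the absolute loss, and particular smooth losses can be much easier, as least squares shows. The upper bounds allow dependent masks, but the law of the mask must be known and must not depend on the data.

## 7 Proofs

### 7.1 Proof of Theorem 7

For each $w$ in the ball, apply Proposition 6 with accuracy $\varepsilon/2$ to the nearest point of a fixed finite $\varepsilon/2$-net. The net only serves to make the choice measurable. This gives an algorithm with at most $Q\le C\Lambda/\varepsilon$ queries and $\mathbb E|\hat t-\langle w,x\rangle|\le\varepsilon$.

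Let $\ell'$ be the right derivative of $\ell$ in its first argument, so $|\ell'|\le1$. For all reals $s$ and $t$,
$$\ell(s,y)\ \ge\ \ell(\hat t,y)+\ell'(\hat t,y)(s-\hat t)\ \ge\ \ell(t,y)+\ell'(\hat t,y)(s-t)-2|\hat t-t| .$$
Let $w^*$ minimize the risk over the ball, and take $t=\langle w,x\rangle$ and $s=\langle w^*,x\rangle$. Let $G(w)$ be the vector statistic of Proposition 2 for $\phi=\ell'(\cdot,y)$. Taking expectations gives
$$R(w)-R(w^*)\le\langle\mathbb E\,G(w),\,w-w^*\rangle+2\varepsilon,\qquad \mathbb E\|G(w)\|_2^2\le v:=p^{-2Q-1}.\tag{3}$$

Start from $w_1=0$. Let $w_{j+1}$ be the projection of $w_j-\eta G_j$ onto the ball, where $G_j=G(w_j)$ is computed from the $j$-th example. Then
$$\|w_{j+1}-w^*\|_2^2\le\|w_j-w^*\|_2^2-2\eta\langle G_j,w_j-w^*\rangle+\eta^2\|G_j\|_2^2 .$$
Summing over $j$ with $\eta=\Lambda/\sqrt{vn}$ gives
$$\frac1n\sum_{j=1}^n\mathbb E\langle G_j,w_j-w^*\rangle\le\Lambda\sqrt{v/n}.$$
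By (3) and convexity, the average of $w_1,\dots,w_n$ has expected excess risk at most $2\varepsilon+\Lambda\sqrt{v/n}$. Finally, $2Q+1\le C\Lambda/\varepsilon$ after enlarging $C$. ∎

### 7.2 Proof of Theorem 8

For each $f$ in the net, take the algorithm of Proposition 6 and apply Proposition 2 with $\phi(t)=\ell(t,y)-\ell(0,y)$. Since $|\phi|\le B$ on $[-B,B]$, we obtain a statistic $g_f(S,x_S,y)$ with
$$|\mathbb E\,g_f-R(f)|\le\varepsilon,\qquad \mathbb E\,g_f^2\le v:=B^2p^{-C\gamma\Lambda/\varepsilon}.$$

Form $\lceil8\log(N/\delta)\rceil$ disjoint groups of $\lceil4v/\varepsilon^2\rceil$ examples. Let $\hat R(f)$ be the median of the group means of $g_f$. By Chebyshev's inequality, each group mean is within $\varepsilon$ of $\mathbb Eg_f$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $\varepsilon$ of $\mathbb Eg_f$ with probability at least $1-\delta/N$.

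So with probability at least $1-\delta$, we have $|\hat R(f)-R(f)|\le2\varepsilon$ on the whole net. The minimizer of $\hat R$ is then within $4\varepsilon$ of the best risk in the net, which is within $\varepsilon$ of $\inf_{\mathcal F}R$. ∎

### 7.3 Proof of Theorem 9

The missing features act as extra noise on the label and hide the median of the true noise. The next lemma, proved in Appendix A.5, makes this precise. Write $|\xi|$ for the number of ones in $\xi\in\{0,1\}^k$.

**Lemma 4.** *For every integer $k\ge50$, there are conditional laws $K_0(\cdot\mid\xi)$ and $K_1(\cdot\mid\xi)$ of an integer $z$ given $\xi\in\{0,1\}^k$ with the following properties.*

1. *For every $\xi$, both laws put mass at least $1/2$ on $\{|\xi|,|\xi|+1\}$, and*
$$K_0\big(z\le|\xi|\ \big|\ \xi\big)=K_1\big(z>|\xi|\ \big|\ \xi\big)\ \ge\ \tfrac12+\tfrac1{200}.$$
2. *For uniform $\xi$ and Bernoulli masking, the two resulting laws of $(S,\xi_S,z)$ are within $p^{k/1600}$ in total variation.*

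Let $k=\lfloor\Lambda/(4000\varepsilon)\rfloor$, $M=\lfloor k^{r^*}\rfloor$ and $\alpha=\Lambda/(4k)$. If $c$ is small enough, the hypotheses give
$$k\ge50,\qquad k+M\le d,\qquad n\,p^{k/1600}\le M/2 .$$

Draw $\xi\in\{0,1\}^k$ and $j\in[M]$ uniformly and independently. For $s\in\{0,1\}^M$, set
$$x=\tfrac12\big(k^{-1/r}\xi,\ e_j,\ 0\big),\qquad w_s=\tfrac\Lambda2\big(k^{-1/r^*}\mathbf 1,\ s/k,\ 0\big),$$
where $e_j$ is the $j$-th basis vector of $\mathbb R^M$. Then $\|x\|_r\le1$, $\|w_s\|_{r^*}\le\Lambda$ and $\langle w_s,x\rangle=\alpha(|\xi|+s_j)$. Draw $z$ from $K_{s_j}(\cdot\mid\xi)$, and let $y$ be $\alpha z$ clipped to $[-\Lambda,\Lambda]$. Call this distribution $\mathcal D_s$.

By part 1 of the lemma, $\langle w_s,x\rangle$ is a conditional median of $y$, and hence a Bayes predictor. The conditional risk is convex. Between $\alpha|\xi|$ and $\alpha(|\xi|+1)$ it is linear, with slope of magnitude at least $1/100$. A prediction at the midpoint of this interval, or on the wrong side of it, therefore has conditional excess risk at least $\alpha/200$.

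Now let $s$ be uniform. Reveal $j$ and $z$ in every training example, which can only help the learner. If $s$ and $s'$ differ in one coordinate, part 2 shows that the laws of one observation are within $p^{k/1600}/M$ in total variation. The laws of the whole sample are then within $1/2$.

For each fixed $(\xi,j)$, the side of the midpoint on which $\hat f(x)$ falls is a test for $s_j$. This test errs with probability at least $\frac12(1-\frac12)=\frac14$. The conditional excess risk is never negative, so the expected excess risk, averaged over $s$, is at least
$$\frac{\alpha}{800}=\frac{\Lambda}{3200k}>\varepsilon .$$
Some $\mathcal D_s$ attains at least this average. ∎

### 7.4 Proof of Corollary 10

Let $u>0$ solve $u^2p^{-u}=n$. We may assume $C\ge1$ in Theorem 7 and $c\le1$ in Theorem 9.

If $u\ge C$, Theorem 7 with $\varepsilon=C\Lambda/u$ gives $\mathcal E\le(2C+1)\Lambda/u$. The zero predictor always gives $\mathcal E\le\Lambda$. In the other direction, Theorem 9 applies with $r^*=2$ and $\varepsilon=c\Lambda/\max\{1,u\}$. Hence $\mathcal E\asymp\Lambda\min\{1,1/u\}$.

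Finally, $t=u\log(1/p)$ satisfies $te^{t/2}=\sqrt n\log(1/p)$. The claim follows from $t/2\le\log(1+te^{t/2})\le3t/2$. ∎

## Appendix

## A Proofs

### A.1 Proof of Lemma 2

Fix $D$ and a feasible $\Gamma$. Put $\Gamma_i=\Gamma\circ\Delta_i$ and $X_i=\mathrm{diag}(x_i:x\in D)$.

*Part 1.* For $f=\langle w,\cdot\rangle$,
$$\Gamma\circ\nabla f=\sum_iw_i\,(X_i\Gamma_i-\Gamma_iX_i).$$
For real unit vectors $u,v$, we have $|u^\top\sum_iw_iX_i\Gamma_i\,v|\le\sum_i|w_i|\,\|X_iu\|_2$. The vector
$$\big(\|X_iu\|_2^2\big)_i=\sum_{x\in D}u_x^2\,(x_i^2)_i$$
is a convex combination of points in the unit ball of $\ell_{r/2}$. This ball is convex because $r\ge2$, so $(\|X_iu\|_2)_i$ has $\ell_r$ norm at most one. Hölder's inequality gives $\|\sum_iw_iX_i\Gamma_i\|\le\|w\|_{r^*}$. The other sum is the transpose of this one.

*Part 2.* Comparing entries gives
$$\Gamma\circ\nabla\sigma(f)=\int\mathrm{diag}\big(A_\omega(f(x))\big)\,(\Gamma\circ\nabla f)\,\mathrm{diag}\big(B_\omega(f(x))\big)\,d\mu(\omega).$$
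The claim follows by taking norms under the integral.

*Part 3.* We have
$$\sigma(s)-\sigma(t)=(s-t)\int_0^1\!\!\int e^{i\omega\lambda s}\,e^{i\omega(1-\lambda)t}\,d\tau(\omega)\,d\lambda .$$
Both exponentials have modulus one, and the phase of $\tau$ can be absorbed into either. ∎

### A.2 Proof of Lemma 3

Write $s=\theta\sinh a$ and $t=\theta\sinh b$. Then $|a|,|b|\le J$, where $J=\operatorname{arsinh}(2/\eta)\le\log(5/\eta)$. Since $\cosh a-\cosh b=(\sinh a-\sinh b)\tanh\frac{a+b}2$,
$$\sigma_\theta(s)-\sigma_\theta(t)=(s-t)\Big(\frac12+\frac12\tanh\frac{a+b}2\Big).$$
The classical formula $\tanh u=\int_0^\infty\frac{\sin\omega u}{\sinh(\pi\omega/2)}\,d\omega$ gives
$$\tanh\frac{a+b}2=\int_0^\infty\frac{\sin\frac{\omega a}2\cos\frac{\omega b}2+\cos\frac{\omega a}2\sin\frac{\omega b}2}{\sinh(\pi\omega/2)}\,d\omega .$$
Each sine is at most $\min\{1,\omega J/2\}$ in absolute value. Splitting the integral at $\omega=2/J$, the cost is at most
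$$\frac12+\int_0^\infty\frac{\min\{1,\omega J/2\}}{\sinh(\pi\omega/2)}\,d\omega\ \le\ \frac12+\frac2\pi+\frac2\pi\log\coth\frac{\pi}{2J}.$$
Now $\coth\frac\pi{2J}\le1+J\le\log(16/\eta)$. Since $\log\log(16/\eta)\ge1$ and $\frac12+\frac4\pi<2$, the cost is at most $2\log\log(16/\eta)$. ∎

### A.3 Proof of Proposition 4

If $L=0$, take $\tilde f=f$. Lemma 2 and induction over the units give $\|u\|_{\rm adv}\le2\Lambda(u)$.

Otherwise, put $\eta=\varepsilon/(L\Lambda)$ and $\kappa=2\log\log(16/\eta)\ge1$. We modify the units in order. For a unit $u$, let $\tilde z=b+\langle w,x\rangle+\sum_ja_j\tilde u_j$. All activations we use are 1-Lipschitz, so $\tilde z$ is $\Lambda(u)$-Lipschitz and varies by at most $2\Lambda(u)$ on $\mathcal X$. There are three cases.

- If $u$ has a regular activation, we keep it. Its cost is at most one.
- If $u$ is a ReLU and $\tilde z$ does not change sign on $\mathcal X$, we keep it. It acts as the identity or as zero, so its cost is at most one.
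- If $u$ is a ReLU and $\tilde z$ changes sign, then $\Lambda(u)>0$ and $|\tilde z|\le2\Lambda(u)$. We use $\sigma_\theta$ with $\theta=\eta\Lambda(u)$. By Lemma 3, its cost is at most $\kappa$.

Let $L(u)$ be the largest number of ReLU units on a path ending at $u$, counting $u$ itself. We claim that
$$\|\tilde u\|_{\rm adv}\le2\kappa^{L(u)}\Lambda(u),\qquad \|u-\tilde u\|_\infty\le\tfrac12\eta\,L(u)\,\Lambda(u).$$
Both follow by induction. For the first, $\|\tilde z\|_{\rm adv}\le2\|w\|_{r^*}+\sum_j|a_j|\|\tilde u_j\|_{\rm adv}$, and only a ReLU unit can multiply this by $\kappa$. For the second, the inherited error is at most $\sum_j|a_j|\|u_j-\tilde u_j\|_\infty$, and only a ReLU unit adds to it, by at most $\eta\Lambda(u)/2$. Applying the claim to the output unit finishes the proof. ∎

### A.4 Proof of Proposition 6

Take $\tilde f$ from Proposition 4. Round each coordinate of $x$ toward zero to a multiple of $\varepsilon/(4d\Lambda)$, and call the result $x^\circ$. Then $x^\circ\in\mathcal X$, its coordinates lie in a finite alphabet, and $|\tilde f(x)-\tilde f(x^\circ)|\le\varepsilon/4$. A query to $x^\circ$ is a query to $x$ in the sense of Definition 1. It therefore suffices to estimate $\tilde f(x^\circ)$ with expected error $\varepsilon/4$.

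*One test.* Fix $a<b$. Let $D_0$ and $D_1$ be the grid points of $\mathcal X$ with $\tilde f\le a$ and $\tilde f\ge b$ respectively, and let $P=0$ on $D_0$ and $P=1$ on $D_1$. If either set is empty, no queries are needed.

Otherwise, a matrix $\Gamma$ as in Theorem 5 consists of a $D_1\times D_0$ block $A$ and its transpose. Choose unit vectors with $Av=\|\Gamma\|u$ and $A^\top u=\|\Gamma\|v$. Let $F_0$ and $F_1$ be the diagonal matrices of the values of $\tilde f$ on $D_0$ and $D_1$. Since $F_1A-AF_0$ is a block of $\Gamma\circ\nabla\tilde f$,
$$2\gamma\Lambda\ \ge\ u^\top(F_1A-AF_0)v=\|\Gamma\|\,\big(u^\top F_1u-v^\top F_0v\big)\ \ge\ \|\Gamma\|\,(b-a).$$
By Theorem 5, $P$ can be computed with error probability at most $1/3$ using at most $C\gamma\Lambda/(b-a)$ queries.

*The search.* Put $\rho_j=2\Lambda(2/3)^j$, and let $J$ be the first index with $\rho_J\le\varepsilon/16$. Then $\rho_J>\varepsilon/24$. Start with an interval $I_0$ of length $\rho_0$ that contains $\tilde f(\mathcal X)$.

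At stage $j=0,\dots,J-1$, let $a<b$ trisect $I_j$. Run the test $O(J-j)$ times and take the majority, so that the error probability on $D_0\cup D_1$ is at most $2^{-(J-j)}$. Discard the right third of $I_j$ if the answer is 0, and the left third otherwise. Call the remaining interval $I_{j+1}$. The total number of queries is at most
$$C\sum_{j<J}\frac{(J-j)\gamma\Lambda}{\rho_j}\ \le\ \frac{C\gamma\Lambda}{\rho_J}\sum_{m\ge1}m(2/3)^m\ =\ O(\gamma\Lambda/\varepsilon).$$

Output the midpoint of $I_J$. If $\tilde f(x^\circ)\in I_j$, then $\tilde f(x^\circ)\notin I_{j+1}$ with probability at most $2^{-(J-j)}$, since either answer is safe in the middle third. If the value is first lost at stage $j$, the final error is at most $\rho_j$. The expected error is therefore at most
$$\rho_J+\sum_{j<J}2^{-(J-j)}\rho_j\ \le\ \rho_J\sum_{m\ge0}(3/4)^m\ \le\ \varepsilon/4 .$$
Clipping the output to $[-B,B]$ cannot increase its distance from $f(x)$. ∎

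### A.5 Proof of Lemma 4

We perturb the noise at high frequencies only, as in lower bounds for deconvolution [12]. We then remove the small low-degree Walsh coefficients, in the spirit of [3].

*A high-frequency sequence.* Let $F(\theta)=\max\{0,-\cos\theta\}=\sum_{t\in\mathbb Z}\Phi(t)e^{i\theta t}$. The coefficients $\Phi(t)$ are real and tend to zero, and $\Phi(0)=1/\pi$. Put $\varphi(t)=\Phi(t-1)-\Phi(t)$. Then
$$\sum_{t\ge1}\varphi(t)=\frac1\pi=-\sum_{t\le0}\varphi(t).$$

For $m\ge0$, let $\varphi_m$ be the convolution of $\varphi$ with the $\mathrm{Binom}(m,\frac12)$ law. Its Fourier series is
$$\hat\varphi_m(\theta)=(e^{i\theta}-1)\,F(\theta)\,\Big(\frac{1+e^{i\theta}}2\Big)^m .$$
On the support of $F$ we have $|1+e^{i\theta}|/2\le2^{-1/2}$. So $\hat\varphi_m$ is Lipschitz, with $|\hat\varphi_m|\le2\cdot2^{-m/2}$ and $|\hat\varphi_m'|\le(3+\sqrt2\,m)2^{-m/2}$ almost everywhere. By the Cauchy–Schwarz inequality and Parseval's identity,
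$$\|\varphi_m\|_1\ \le\ \|\hat\varphi_m\|_\infty+2\|\hat\varphi_m'\|_\infty\ \le\ (8+3m)\,2^{-m/2}\ \le\ 11\cdot2^{-m/4}.\tag{4}$$
In particular, $\|\varphi\|_1\le8$.

*Removing low degrees.* For $\xi\in\{0,1\}^k$, let $\Psi_\xi\in\ell_1(\mathbb Z)$ be the sequence $z\mapsto\varphi(z-|\xi|)$. For uniform $\xi$ and $T\subseteq[k]$, the conditional mean $\mathbb E[\Psi_\xi\mid\xi_T]$ is a shift of $\varphi_{k-|T|}$. Let $\chi_T(\xi)=(-1)^{\sum_{i\in T}\xi_i}$. By (4), the Walsh coefficient $\hat\Psi(T)=\mathbb E[\chi_T(\xi)\Psi_\xi]$ has $\ell_1$ norm at most $11\cdot2^{-(k-|T|)/4}$. Define
$$\Psi'_\xi=\Psi_\xi-\sum_{|T|\le k/100}\hat\Psi(T)\,\chi_T(\xi).$$
The binary entropy of $0.01$ is below $0.081$, so the sum has at most $2^{0.081k}$ terms. For $k\ge50$ it follows that
$$\|\Psi'_\xi-\Psi_\xi\|_1\ \le\ 11\cdot2^{(0.081-0.2475)k}\ \le\ 11\cdot2^{-k/7}\ \le\ 0.08 .\tag{5}$$
Every $\Psi_\xi$ sums to zero, and hence so does every $\hat\Psi(T)$. Therefore
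$$\sum_z\Psi'_\xi(z)=0,\qquad \|\Psi'_\xi\|_1\le10,\qquad \sum_{z>|\xi|}\Psi'_\xi(z)\ge\frac15 .$$

*The two laws.* The measure $|\Psi'_\xi|/40$ has mass at most $1/4$. Add atoms at $|\xi|$ and $|\xi|+1$ so that the sets $\{z\le|\xi|\}$ and $\{z>|\xi|\}$ each have mass exactly $1/2$. Call the result $\bar K_\xi$, and set
$$K_1(\cdot\mid\xi)=\bar K_\xi+\frac{\Psi'_\xi}{40},\qquad K_0(\cdot\mid\xi)=\bar K_\xi-\frac{\Psi'_\xi}{40}.$$
These are probability laws. Each puts mass at most $2\|\Psi'_\xi\|_1/40\le1/2$ outside the two atoms. The two probabilities in part 1 both equal $\frac12+\frac1{40}\sum_{z>|\xi|}\Psi'_\xi(z)$, which is at least $\frac12+\frac1{200}$. This proves part 1.

*Total variation.* The pair $(S,\xi_S)$ has the same law in both cases. Given this pair, the two laws of $z$ are at total variation distance $\frac1{40}\|\mathbb E[\Psi'_\xi\mid\xi_S]\|_1$. This is zero if $|S|\le k/100$, because $\Psi'$ has no Walsh coefficient on a subset of such an $S$. For any $S$, (4) and (5) bound it by
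$$\frac{11}{40}\Big(2^{-(k-|S|)/4}+2^{-k/7}\Big)\ \le\ 2^{-(k-|S|)/7}.$$

If $p\le2^{-200}$, the overall distance is at most
$$\mathbb P(|S|>k/100)\le2^kp^{k/100}\le p^{k/200}.$$
If $p>2^{-200}$, then $\log(1/p)\le139(1-p)$ by convexity, and the overall distance is at most
$$\mathbb E\,2^{-(k-|S|)/7}=\big(1-(1-p)(1-2^{-1/7})\big)^k\ \le\ e^{-(1-p)k/11}\ \le\ p^{k/1600}.$$
This proves part 2. ∎
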